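# Cubic Margin Maximization Rates for Every Strongly Convex Norm, and the Price of Determinism

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Hu, Gentile, Muthukumar and Abernethy showed that accelerated mirror descent and steepest descent maximize the margin of separable data at rate $O(\log n/T^2)$ whenever $\frac12\|\cdot\|^2$ is $\lambda$-strongly convex. We improve the exponent for all of these norms. A randomized method reaches the rate $\widetilde O(1/T^3)$ with $T$ matrix-vector queries. A deterministic method that sees only normalized gradients of the exponential loss reaches $\widetilde O(1/T^{2+\log_2(1+\lambda)})$. A gap between the two is unavoidable: for some norms, no deterministic method has an exponent above $2+2\lambda\log_2(11/\lambda)$, even with matrix-vector queries. The upper bounds are dimension-free. They also give the rate $\widetilde O(1/T^3)$ for adversarial training with $\ell_s$ perturbations, for every $s\in[1,\infty]$.

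## 1 Introduction

Separable data admit many linear classifiers with no training error, and the geometry of the optimizer decides which one is found. Gradient descent on the exponential loss approaches the classifier of largest Euclidean margin [1]. Steepest descent does the same for its own norm [2]. The quantitative question is how close to the largest margin one can get after $T$ accesses to the $n$ training examples.

In the Euclidean norm, normalized steps give a margin gap of $O(\log n/T)$ [3], and momentum gives $\widetilde O(1/T^2)$ [4]. Wang et al. [5] carried these rates to generic geometries by viewing the optimizer as two online learners playing a regularized bilinear game. Their fastest guarantee, Theorem 6, applies whenever $\frac12\|\cdot\|^2$ is $\lambda$-strongly convex. It bounds the gap by $32\log n/(\lambda\gamma^2T^2)$, where $\gamma$ is the largest margin. For adversarial training with $\ell_s$ perturbations, their Theorem 9 gives $O(1/T^2)$ for $1<s\le2$ and $O(1/T)$ for $2<s<\infty$, with dimension-dependent constants.

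Karmarkar, O'Carroll and Sidford [6, 7] have since solved $\ell_2$–$\ell_1$ and $\ell_1$–$\ell_1$ matrix games to accuracy $\epsilon$ with $\widetilde O(\epsilon^{-2/3})$ matrix-vector queries. On the scale of the regularized game, this corresponds to the exponent 3. Their analysis uses the local Euclidean structure of those two geometries. For an arbitrary strongly convex norm, we know of no earlier rate better than $1/T^2$, in either oracle model.

### 1.1 Main results and techniques

- A randomized method has margin gap $\widetilde O(1/(\lambda^4\gamma T^3))$ for every norm covered by [5, Theorem 6].
- A deterministic method with the same gradient oracle as [5] has gap $\widetilde O(1/(\lambda^2\gamma T^{2+\beta}))$, where $\beta=\log_2(1+\lambda)\ge\lambda$.
- No deterministic method has an exponent above $2+\beta'$ for all these norms, where $\beta'=2\lambda\log_2(11/\lambda)$. The best deterministic exponent is therefore $2+\widetilde\Theta(\lambda)$. For $\lambda\le1/16$ we have $\beta'<1$, so randomization gives a polynomial speedup.
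- Both upper bounds hold for robust margins.

| Setting | Rate in [5] | This paper | Reference |
|---|---|---|---|
| Generic norm, randomized, matrix-vector queries | $T^{-2}$ | $\widetilde O(T^{-3})$ | Theorem 2 |
| Generic norm, deterministic, gradient queries | $T^{-2}$ | $\widetilde O(T^{-2-\beta})$ | Theorem 3 |
| Generic norm, deterministic, either oracle | | $\Omega(T^{-2-\beta'})$ | Theorem 4 |
| $\ell_s$ adversarial training | $T^{-2}$ or $T^{-1}$ | $\widetilde O(T^{-3})$ | Corollary 5 |

We keep the game of [5] and its $w$-player, and let the other player take long implicit steps. Each step is cheap once the Hessian of the log-loss is known to within a constant factor and a small additive error. The randomized method estimates this Hessian from one slowly changing sample of examples. The deterministic method learns it from gradient differences, and pays for the distance between the subspace it explores and Euclidean space. The lower bound hides a long word inside an iterated mixed norm.

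These are query bounds for new methods. They do not describe plain mirror descent. Their logarithmic factors are large, and we claim no improvement in running time.

### 1.2 Additional related work

The exponential rates of [8] need further assumptions on the data and have data-dependent constants. Our bounds are worst-case. In the Euclidean case, $\widetilde\Omega(\epsilon^{-2/3})$ queries are necessary for deterministic methods [9], and for randomized methods that must make the saddle-point gap small [10]. We prove no new randomized lower bound.

Several of our ingredients come from earlier work. The long implicit steps follow ball acceleration [11]. Averaging anchors over dyadic time scales is a form of the prox multi-point method of [7]. Arranging that each query either makes progress or improves a model is the approach of [6], and online learning of Hessians appears in [12]. Our potential function is the S-divergence [13].

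Randomized preconditioning with reused randomness was applied to Euclidean margins in [14]. To justify reuse, we apply the random rounding of Saks and Zhou [15]. Our sampling lemma combines the covering argument of Zhang [16] with a multiscale decomposition like that of [17].

The chain-shaped matrix in the lower bound is adapted from [9]. The norm is suggested by the use of iterated mixed norms as counterexamples in martingale theory [18], and by the standard protocol that finds the first difference between two strings by hashing.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|_*$ for the dual norm and $D_f$ for the Bregman divergence of $f$. For $B\succeq0$, let $\|u\|_B^2=u^\top Bu$. The letter $C$ denotes absolute constants that may change between occurrences. We take $T\ge4$ and put $\iota=\log(nT)$. In our upper bounds, $\widetilde O$ hides only powers of $\iota$.

**Basic setting.** The rows of $A\in\mathbb R^{n\times d}$ are the signed examples $a_i=y^{(i)}x^{(i)}$. The training loss is $L(v)=\frac1n\sum_ie^{-\langle a_i,v\rangle}$.

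**Assumption 1.** We have $\|a_i\|_*\le1$ for all $i$, and $\Phi=\frac12\|\cdot\|^2$ is $\lambda$-strongly convex with respect to $\|\cdot\|$, where $0<\lambda\le1$. The second condition is equivalent to
$$\|x+y\|^2+\lambda\|x-y\|^2\le2\|x\|^2+2\|y\|^2\qquad\text{for all }x,y.\tag{1}$$

To cover clean and adversarial training together, fix a known seminorm $\sigma$. Clean training is the case $\sigma=0$. The margin of $w\ne0$ is
$$\widetilde\gamma(w)=\frac{\min_i\langle a_i,w\rangle-\sigma(w)}{\|w\|}.$$

**Assumption 2.** The largest margin $\gamma$ is positive. We denote its unit maximizer by $w^*$.

**Definition 1 (Queries).** A *gradient query* at $v$ returns $\nabla L(v)/L(v)$. A *matrix-vector query* at $(w,p)$ returns $(Aw,A^\top p)$. A method knows the norm, $\sigma$, $\lambda$, $n$ and $T$. Computation that does not involve $A$ is exact and is not counted.

Two matrix-vector queries simulate one gradient query. Either kind of query costs one pass over the data.

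**Definition 2 (Rate).** An output $w$ *has rate* $c$ if, provided $c<\gamma^2/2$,
$$\widetilde\gamma(w)\ge\gamma-\frac{2c}{\gamma}\qquad\text{and}\qquad\Big\|\frac w{\|w\|}-w^*\Big\|\le\frac1\gamma\sqrt{\frac{8c}{\lambda}}.$$

**Scores and curvature.** For a score vector $z\in\mathbb R^n$, define
$$f(z)=\log\Big(\frac1n\sum_ie^{-z_i}\Big),\qquad p(z)=-\nabla f(z),\qquad H(z)=A^\top\nabla^2f(z)A.$$
Thus $p(z)$ is a probability vector, and $H(z)$ is the covariance of $a_i$ under $p(z)$. Also $A^\top p(Av)=-\nabla L(v)/L(v)$.

Let $\operatorname{hel}(z,z')=\|\sqrt{p(z)}-\sqrt{p(z')}\|_2$. Since $D_f$ is a KL divergence and $f$ is 1-smooth in $\ell_\infty$,
$$\operatorname{hel}(z,z')^2\le D_f(z,z')\le\tfrac12\|z-z'\|_\infty^2,\qquad\|p(z)-p(z')\|_1\le\|z-z'\|_\infty.\tag{2}$$

**Lemma 1.**

(a) If $\|z-z'\|_\infty\le1/3$, then $H(z')\preceq2H(z)$.

(b) There are matrices $R(z)$ with $H(z)=R(z)^\top R(z)$ such that every linear map $Y$ satisfying $\|Y\xi\|\le\|\xi\|_2$ obeys
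$$\|R(z)Y\|_F\le1,\qquad\|(R(z)-R(z'))Y\|_F\le2\operatorname{hel}(z,z').$$
In particular, $\|u\|_{H(z)}\le\|u\|$ and $\big|\|u\|_{H(z)}-\|u\|_{H(z')}\big|\le2\|u\|\operatorname{hel}(z,z')$.

*Proof.* Write $p=p(z)$ and $p'=p(z')$. In (a), $p'\le e^{2/3}p\le2p$ coordinatewise. Now use $\operatorname{Var}X=\min_c\mathbb E(X-c)^2$.

For (b), give $R(z)$ the rows $\sqrt{p_ip_j/2}\,(a_i-a_j)^\top$, indexed by pairs $(i,j)$. We have $\|Y^\top a_i\|_2\le1$, so the covariance of $Y^\top a_i$ has trace at most 1. With $b=\sum_i\sqrt{p_ip_i'}$, the square of the second norm is at most
$$2\sum_{i,j}\Big(\sqrt{p_ip_j}-\sqrt{p_i'p_j'}\Big)^2=4(1-b^2)\le8(1-b)=4\operatorname{hel}(z,z')^2.\qquad\square$$

## 3 An Implicit Game Framework for Maximizing the Margin

We use the game of [5] with $\sigma$ added to the regularizer:
$$g(p,w)=p^\top Aw-\Omega(w),\qquad\Omega=\Phi+\sigma,\qquad m(w)=\min_ig(e_i,w).$$
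The function $m$ has maximum $\gamma^2/2$, attained at $\gamma w^*$.

Fix a number of rounds $N=2^K$ with $4\le N\le T$, and a parameter $\mu\ge1/N$. Put
$$\alpha_t=\frac{\lambda t^2}{3\mu N},\qquad S_t=\sum_{j\le t}\alpha_j,\qquad\Lambda=(K+1)\log n+1=O(\iota^2).$$

For each $k=0,\dots,K$, split $\{1,\dots,N\}$ into consecutive *blocks* of length $2^k$. The *anchor* $z_I$ of a block $I$ is the mean of the scores $z_t$ over the preceding block of the same length. The first block of each length has anchor 0. Let
$$\bar z_t=\frac1\kappa\sum_{I\ni t}\frac{z_I}{|I|},\qquad\kappa=\sum_{k=0}^K2^{-k}\in[1,2].$$
This vector depends only on the rounds before $t$.

> **Protocol 1.** Set $w_0=0$ and $z_0=0$. For $t=1,\dots,N$:
>
> 1. Put $z_t^0=\bar z_t+\alpha_tAw_{t-1}$. Define $F_t=f_t+\Omega_t$, where
> $$f_t(x)=f(z_t^0+Ax),\qquad\Omega_t(x)=S_t\Omega(w)-\sum_{j<t}\alpha_jp_j^\top Aw\quad\text{at }w=w_{t-1}+x/\alpha_t.$$
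> Let $x_t^\star$ minimize $F_t$, and put $z_t^\star=z_t^0+Ax_t^\star$.
> 2. The $p$-player picks any $z_t$ with $\|z_t-z_t^\star\|_\infty\le N^{-3}$ and plays $p_t=p(z_t)$.
> 3. The $w$-player plays $w_t=\arg\max_w\sum_{j\le t}\alpha_jg(p_j,w)$. Put $x_t=\alpha_t(w_t-w_{t-1})$.
>
> Output $\bar w=S_N^{-1}\sum_t\alpha_tw_t$.

**Theorem 1.** Under Assumptions 1 and 2, every run of Protocol 1 has the following properties.

(a) The output has rate $9\mu\Lambda/(\lambda N^2)$.

(b) We have $\mu\sum_t\|x_t\|^2\le11\Lambda$ and $\sum_t\operatorname{hel}(z_{t-1},z_t)^2\le2\Lambda$.

(c) Let $\varphi$ map scores into a Hilbert space, with $\|\varphi(z)\|\le1$ and $\|\varphi(z)-\varphi(z')\|\le\operatorname{hel}(z,z')$. Then $\varphi(z_t)=\sum_{I\ni t}\Delta_I$ for vectors $\Delta_I$ with $\sum_I\|\Delta_I\|^2\le5\Lambda$.

With $\mu=1/N$, part (a) is cubic in the number of rounds. Parts (b) and (c) will show that an average round needs few queries.

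### 3.1 Proof of Theorem 1

Since $S_t\ge t\alpha_t/3$, we have $\lambda S_t/\alpha_t^2\ge\mu$ and $S_N\ge\lambda N^2/(9\mu)$. In particular, $\Omega_t$ is $\mu$-strongly convex. By (2), the best response
$$X_t(z)=\arg\min_x\{\Omega_t(x)-p(z)^\top Ax\}$$
is $(1/\mu)$-Lipschitz from $\ell_\infty$ to $\|\cdot\|$. We have $x_t=X_t(z_t)$ and $x_t^\star=X_t(z_t^\star)$. Therefore
$$\mu\|x_t-x_t^\star\|^2\le N^{-5},\qquad\|z_t-\bar z_t-\alpha_tAw_t\|_\infty\le2N^{-2}.\tag{3}$$

*The $w$-player.* Let $Q_t=\sum_{j\le t}\alpha_jg(p_j,\cdot)$. Strong concavity gives
$$\alpha_tg(p_t,w_t)\ge Q_t(w_t)-Q_{t-1}(w_{t-1})+\tfrac\lambda2S_{t-1}\|w_t-w_{t-1}\|^2.$$
Sum over $t$ and use $Q_N(w_N)\ge Q_N(\gamma w^*)\ge S_N\gamma^2/2$. This yields
$$\sum_t\alpha_tg(p_t,w_t)\ge\frac{S_N\gamma^2}2+\frac\lambda2\sum_tS_{t-1}\|w_t-w_{t-1}\|^2.$$

*The $p$-player.* Fix $i$ and put $\psi(z)=f(z)+z_i$. Then $\psi(0)=0$, $\psi\ge-\log n$, and
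$$\langle p_t-e_i,z_t-z_I\rangle=\psi(z_I)-\psi(z_t)-D_f(z_I,z_t).$$
Average over $t\in I$ and sum over the blocks of one length. By Jensen's inequality, the $\psi$ terms telescope to at most $\log n$. Now sum over the $K+1$ lengths, divide by $\kappa$, and apply (3):
$$\sum_t\alpha_t\langle p_t-e_i,Aw_t\rangle\le\Lambda-\frac{\mathcal E}2,\qquad\mathcal E:=\sum_I\frac1{|I|}\sum_{t\in I}D_f(z_I,z_t).$$

Combine the two players' bounds, use concavity of $g(e_i,\cdot)$, and choose the worst $i$. We obtain
$$S_N\Big(\frac{\gamma^2}2-m(\bar w)\Big)+\frac\lambda2\sum_tS_{t-1}\|w_t-w_{t-1}\|^2+\frac{\mathcal E}2\le\Lambda.\tag{4}$$
All three terms on the left are nonnegative.

*Part (a).* Let $c=9\mu\Lambda/(\lambda N^2)$ and suppose $c<\gamma^2/2$. By (4), $m(\bar w)\ge\gamma^2/2-c>0$, so
$$\widetilde\gamma(\bar w)\ge\frac{\|\bar w\|}2+\frac{\gamma^2/2-c}{\|\bar w\|}\ge\sqrt{\gamma^2-2c}\ge\gamma-\frac{2c}\gamma.$$
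Strong concavity of $m$ gives $\|\bar w-\gamma w^*\|^2\le2c/\lambda$. The directional error is at most $2\|\bar w-\gamma w^*\|/\gamma$.

*Part (b).* For $t\ge2$ we have $S_{t-1}\ge S_t/5$, so (4) gives $\mu\sum_{t\ge2}\|x_t\|^2\le10\Lambda$.

Any response $w$ of the $w$-player maximizes $\langle\theta,w\rangle-\Omega(w)$ for some $\|\theta\|_*\le1$. Optimality along its ray gives $\|w\|^2+\sigma(w)\le\|w\|$. Hence
$$\|w\|\le1,\qquad\Omega(w)\le1.\tag{5}$$
In particular, $\mu\|x_1\|^2\le\mu\alpha_1^2\le1$. The second claim of (b) follows from (2) and the singleton blocks in $\mathcal E\le2\Lambda$.

*Part (c).* Let $\varphi_I$ be the mean of $\varphi(z_t)$ over $I$. For the largest block put $\Delta_I=\varphi_I$. For a block $I$ that is half of a block $J$, put $\Delta_I=\varphi_I-\varphi_J$. Then $\|\Delta_I\|^2$ is at most the variance of $\varphi(z_t)$ over $J$. That variance is at most $|J|^{-1}\sum_{t\in J}\|\varphi(z_t)-\varphi(z_J)\|^2$. Thus $\sum_I\|\Delta_I\|^2\le1+2\mathcal E\le5\Lambda$. $\square$

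## 4 Rates for Generic Norms

We first reduce each round to a search for directions of small curvature. We then give two implementations of that search. The proofs are in Section 6.

### 4.1 Solving one round

Consider round $t$, a point $x$, a radius $r\ge1/N$ with $\mu\|x\|^2\le r$, and a level $\delta>0$. Define
$$\mathcal U=\Big\{u:\ \mu\|x+u\|^2\le r,\ \ \mu\|u\|^2\le2\delta,\ \ \langle\nabla f_t(x),u\rangle+\Omega_t(x+u)-\Omega_t(x)\le-\frac\delta2\Big\},$$
$$G=\frac{H(z_t^0+Ax)}{100Nr\delta},\qquad h=\max\{r,\delta\}.$$
One gradient determines the compact convex set $\mathcal U$. The matrix $G$ is unknown. Every $u\in\mathcal U\cup(\mathcal U-\mathcal U)$ satisfies $\mu\|u\|^2\le8\min\{r,\delta\}$, and so
$$\frac{\|u\|^2}{100Nr\delta}\le\frac1{\mu Nh}\le N.\tag{6}$$

A *direction search* returns a vector of $\mathcal U$ or "none". Given an absolute constant $C_0\ge1$, we call the answer *sound* if:

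- a returned vector satisfies $\|u\|_G\le C_0$;
- "none" is returned only when no $u\in\mathcal U$ has $\|u\|_G\le1$.

> **Algorithm 1 (Round $t$).** Let $\varepsilon=1/(nT^6)$. Run one copy of the following procedure for each $r\in\{1/N,2/N,4/N,\dots,N^3\}$. The copies take turns, one gradient evaluation at a time, until one of them accepts.
>
> 1. Set $x=0$ and $\tau=1/(400C_0^2Nr)$.
> 2. Go through the levels $\delta=N^2,N^2/2,\dots$, ending with the first one below $\varepsilon^2/(32N^5)$. At each level, call the direction search and set $x\leftarrow x+\tau u$, repeating until the search returns "none".
> 3. Accept $x$ if $\|x-X_t(z_t^0+Ax)\|\le\varepsilon/(2N)$. Otherwise this copy halts.

### 4.2 A randomized method

Set $\mu=1/N$ and $M=CN\iota^2/\lambda$. Draw independent uniform variables $U_1,\dots,U_n,\xi_1,\dots,\xi_N\in[0,1]$ once, at the start.

> **Algorithm 2 (Sampled curvature).** In round $t$, let $p=p(z_{t-1})$, $b_i=a_i-A^\top p$ and $\pi_i=\min\{1,Mp_i\}$.
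>
> 1. Read and store each example with $U_i\le\pi_i$ that is not yet stored. Each costs one query $A^\top e_i$.
> 2. Form $\widehat H=\sum_{i:\,U_i\le\pi_i}(p_i/\pi_i)\,b_ib_i^\top$.
> 3. Run Algorithm 1 with the following search. Minimize $\|u\|_{\widehat G}$ over $\mathcal U$, where $\widehat G=\widehat H/(100Nr\delta)$. Return a minimizer if the minimum is at most $2C_1$, and "none" otherwise.
> 4. Given the accepted $x$, obtain $z_t$ by rounding each coordinate of $z_t^0+Ax$ to the nearest point of $N^{-3}(\mathbb Z+\xi_t)$.

The absolute constant $C_1$ is fixed in Section 6.2. The method gives up if it exhausts its query budget.

**Theorem 2.** Under Assumptions 1 and 2, Protocol 1 with Algorithm 2 and a suitable $N$ uses at most $T$ matrix-vector queries. With probability at least $1-1/T$, its output has rate
$$\frac{C\log^{17}(nT)}{\lambda^4T^3}.$$

In particular, $\widetilde O(\gamma^{-2/3})$ queries suffice for a positive margin when $\lambda$ is fixed. The corresponding bound in [5] is $\widetilde O(\gamma^{-1})$.

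### 4.3 A deterministic method using only gradients

For each pair $(r,\delta)$ we keep a matrix $B\succeq0$, initially zero, and carry it from round to round. Fix $u\in\mathcal U$. By Lemma 1(a), the difference of $\nabla f_t$ between $x+u/(3\|u\|)$ and $x$ gives, after rescaling, a vector $\widetilde Gu$ with $\frac12G\preceq\widetilde G\preceq2G$.

> **Algorithm 3 (Learned curvature).** Set $\mathcal V=\mathcal U$. Return "none" as soon as $\mathcal V$ is empty. Repeat:
>
> 1. Let $u$ minimize $\|\cdot\|_B$ over $\mathcal V$. Query $\widetilde Gu$ and put $\rho=(u^\top\widetilde Gu)^{1/2}$. If $\rho\le20$, return $u$.
> 2. If $\|u\|_B\ge20\rho$, *shrink*: set $B\leftarrow B-Buu^\top B/(2\|u\|_B^2)$.
> 3. If step 2 did not apply, put $c=\widetilde Gu/\rho$ and $\mathcal V\leftarrow\{v\in\mathcal V:\langle c,v\rangle\le2\}$. Let $u'$ minimize $\|\cdot\|_B$ over the new set. If $\|u-u'\|_B\le\rho/20$, *grow*: set $B\leftarrow B+cc^\top$.

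Run Algorithm 1 with this search, and set $z_t=z_t^0+Ax$ for the accepted $x$. At the end of the round, the copies with $r\ge2\mu\|x_t\|^2+1/N$ *retain* their updates. The other copies restore the matrices they held at the start of the round.

Every score in this method has the form $Av$ for a known $v$. The method stores $v$ in place of the score, so it needs only gradient queries.

**Theorem 3.** Let $\beta=\log_2(1+\lambda)$. Under Assumptions 1 and 2, this deterministic method with suitable $N$ and $\mu$ uses at most $T$ gradient queries. Its output has rate
$$\frac{C\log^{22}(nT)}{\lambda^2T^{2+\beta}}.$$

### 4.4 A limit for deterministic methods

The gain $\beta$ in the exponent is optimal up to a factor $O(\log(2/\lambda))$.

**Theorem 4.** Let $\lambda\in(0,1]$, $\beta'=2\lambda\log_2(11/\lambda)$ and $\sigma=0$. Let $T\ge8$ be a power of two. There is a finite-dimensional norm satisfying (1) with the following property. For every deterministic method making fewer than $T$ matrix-vector queries, there are $n=8T$ examples with $\|a_i\|_*\le1$ and $\gamma\ge1/\sqrt2$ on which its output $w$ satisfies
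$$\widetilde\gamma(w)\le\gamma-\frac1{1600\,T^{2+\beta'}}.$$

The dimension in this construction is $\exp(O(T\log T))$. Theorem 2 still applies to it, since that bound does not involve the dimension.

## 5 Rates for Adversarial Training

Suppose each example may be perturbed by $\epsilon$ in the $\ell_s$ norm, and let $s^*$ be the conjugate exponent. The worst perturbation lowers every $\langle a_i,w\rangle$ by $\sigma(w)=\epsilon\|w\|_{s^*}$. With the Euclidean norm, $\widetilde\gamma$ is then the $(2,s)$-mix-norm margin of [5], with maximum $\gamma_{2,s}$. Here $\lambda=\beta=1$, so Theorem 3 gives the following.

**Corollary 5.** Let $s\in[1,\infty]$, $\|a_i\|_2\le1$ and $\gamma_{2,s}>0$. A deterministic method using $T$ gradient queries outputs a classifier with robust margin at least
$$\gamma_{2,s}-\frac{C\log^{22}(nT)}{\gamma_{2,s}\,T^3},$$
whenever this quantity is positive. The constant does not depend on $s$, $\epsilon$ or $d$.

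The adversarial loss equals $L(v)e^{\sigma(v)}$. Suppose the attack breaks ties by one known rule for all signed examples. Then its normalized gradient differs from the clean one by a known subgradient of $\sigma$, so either gradient can serve as the oracle.

## 6 Proofs of the Rates

### 6.1 Analysis of Algorithm 1

We say that a call to the search is *proper* if $F_t(x)-F_t(x_t^\star)\le\delta$.

**Lemma 2.**

(a) An accepted point satisfies $\|x-x_t^\star\|\le\varepsilon$.

(b) Suppose $r\ge\mu\|x_t^\star\|^2$ and the proper calls of copy $r$ receive sound answers. Then all its calls are proper, it makes $O(Nr\iota)$ calls, and it accepts if run to completion.

(c) At a proper call, $\operatorname{hel}(z_t^0+Ax,z_t)\le2\sqrt h$ for any $z_t$ allowed by Protocol 1.

*Proof.* Write $z=z_t^0+Ax$ and $x^+=X_t(z)$.

(a) The vector $\nabla f_t(x^+)-\nabla f_t(x)$ is a subgradient of $F_t$ at $x^+$. Its dual norm is at most $\|x-x^+\|$, so $\|x^+-x_t^\star\|\le N\|x-x^+\|$. This proves (a).

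Conversely, the Lipschitz property of $X_t$ gives $\|x-x^+\|\le2N\|x-x_t^\star\|$. Hence any point with optimality gap at most $\varepsilon^2/(32N^5)$ is accepted.

(c) Optimality of $x_t^\star$ gives
$$F_t(x)-F_t(x_t^\star)\ge D_f(z,z_t^\star)+\tfrac\mu2\|x-x_t^\star\|^2.\tag{7}$$
By (2), $\operatorname{hel}(z,z_t)\le\sqrt\delta+N^{-3}\le2\sqrt h$.

(b) By (5), $\|x_t^\star\|\le2\alpha_t$. Optimality of $w_{t-1}$ gives $\Omega_t(0)-\Omega_t(x_t^\star)\le\alpha_t\Omega(w_{t-1})\le\alpha_t$. Since $f_t$ is 1-Lipschitz, the initial gap is at most $3\alpha_t\le N^2$. So the first call is proper.

Consider a proper call at which the gap exceeds $\delta/2$. Convexity and (7) show that $u^\star=x_t^\star-x$ lies in $\mathcal U$. By Taylor's theorem, some $z'$ between $z$ and $z_t^\star$ satisfies $\|u^\star\|_{H(z')}^2=2D_f(z,z_t^\star)\le2\delta$. Convexity gives $D_f(z',z_t^\star)\le\delta$, so $\operatorname{hel}(z,z')\le2\sqrt\delta$. Every vector of $\mathcal U$ has norm at most $2\sqrt{Nr}$. Lemma 1(b) now gives
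$$\|u^\star\|_{H(z)}\le\sqrt{2\delta}+8\sqrt{Nr\delta}\le10\sqrt{Nr\delta}.$$
Thus $\|u^\star\|_G\le1$. A sound "none" therefore certifies that the gap is at most $\delta/2$.

If the search returns $u$, then $\tau\|u\|\le1/3$. Lemma 1(a) and convexity of $\Omega_t$ give
$$F_t(x+\tau u)\le F_t(x)-\frac{\tau\delta}2+100\tau^2C_0^2Nr\delta=F_t(x)-\frac{\tau\delta}4.$$
The new point still satisfies $\mu\|x\|^2\le r$. So all calls are proper, and each of the $O(\iota)$ levels has at most $4/\tau+1$ calls. The final point is accepted. $\square$

By (a), both of our methods produce scores allowed by Protocol 1.

Define the *reference radius* $r_t$ as the least grid radius with
$$r_t\ge2\mu\|x_t\|^2+\operatorname{hel}(z_{t-1},z_t)^2+1/N.$$
It exists because $\mu\|x_t\|^2\le4\mu\alpha_t^2\le\frac49N^3$ and $\operatorname{hel}^2\le2$. By (3), every $r\ge2\mu\|x_t\|^2+1/N$ meets the radius condition of Lemma 2(b). Theorem 1(b) gives $\sum_tr_t\le50\Lambda$. Hence, if their proper calls receive sound answers,
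$$\text{the reference copies make }O(N\iota^3)\text{ calls over all rounds.}\tag{8}$$
There are $O(\iota)$ copies taking turns. Algorithm 1 therefore costs $O(\iota)$ times as many queries as the reference copies, counting one extra query per round.

### 6.2 Proof of Theorem 2

**Lemma 3.** Fix $z$. Put $H=H(z)$, and build $\widehat H$ from $p=p(z)$ as in Algorithm 2. With probability at least $1-T^{-3}$, all $u$ satisfy
$$\|u\|_H^2\le C\big(\|u\|_{\widehat H}^2+\|u\|^2/N\big),\qquad\|u\|_{\widehat H}^2\le C\big(\|u\|_H^2+\|u\|^2/N\big).$$

*Proof.* Let $\|u\|=1$. Fix $j\in\{0,\dots,K\}$ and put $\eta=2^{-j}$. Start from $\theta=0$ and write $u'=\nabla\Phi^*(\theta)$. While some $i$ has $|\langle b_i,u-u'\rangle|>\eta$, add $\pm\lambda\eta b_i/4$ to $\theta$, using the sign of that inner product.

The conjugate $\Phi^*$ is $(1/\lambda)$-smooth and $\|b_i\|_*\le2$. So each step lowers $\Phi^*(\theta)-\langle\theta,u\rangle$ by at least $\lambda\eta^2/8$. This quantity starts at 0 and is at least $-1/2$. The process therefore stops within $4^{j+1}/\lambda$ steps.

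For the final $u'$, let $J_j=\{i:|\langle b_i,u'\rangle|\ge2\eta\}$. This set belongs to a family of at most $(2n+1)^{4^{j+1}/\lambda}$ sets. The family depends neither on $u$ nor on the sample. Moreover,
$$\{i:|\langle b_i,u\rangle|\ge3\eta\}\subseteq J_j\subseteq\{i:|\langle b_i,u\rangle|\ge\eta\}.$$
Consequently $Z_i=\sum_j4^{-j}\mathbf 1[i\in J_j]$ satisfies
$$\tfrac34Z_i\le\langle b_i,u\rangle^2\le36Z_i+9/N^2.\tag{9}$$

Put $\widehat p_i=(p_i/\pi_i)\mathbf 1[U_i\le\pi_i]$. For a fixed set $J$, the difference $\widehat p(J)-p(J)$ is a sum of independent centered terms bounded by $1/M$. Its variance is at most $p(J)/M$. By Bernstein's inequality, with probability at least $1-2e^{-y}$,
$$|\widehat p(J)-p(J)|\le p(J)/2+2y/M.$$
Take a union bound over all the families, with $y=C4^j\iota/\lambda$ for the $j$th. Include the full index set in the family for $j=0$. If the constant in $M$ is large enough, then with probability at least $1-T^{-3}$ we have $\sum_i\widehat p_i\le2$ and, for all unit $u$,
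$$|\widehat p^\top Z-p^\top Z|\le\tfrac12p^\top Z+1/N.$$
Combining this with (9) proves the lemma. $\square$

The same $U_i$ are used in every round, so we must check that the scores do not adapt to them. Define an *ideal run* of Protocol 1, in which $z_t$ is the rounding of the exact $z_t^\star$ to $N^{-3}(\mathbb Z+\xi_t)$. The ideal run is independent of the $U_i$. Consider three events concerning it.

1. No coordinate of any $z_t^\star$ is within $\varepsilon$ of a rounding boundary. Since $z_t^\star$ is independent of $\xi_t$, this fails with probability at most $2nN^4\varepsilon\le2T^{-2}$.
2. The conclusion of Lemma 3 holds at $z_0,\dots,z_{N-1}$. This fails with probability at most $T^{-2}$.
3. At most $CM\iota^3$ indices satisfy $U_i\le M\max_tp_i(z_t)$.

To bound the failure probability of the third event, apply Theorem 1(c) to $\varphi(z)=\sqrt{p(z)}$. Cauchy–Schwarz in each coordinate gives
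$$\sum_i\max_{0\le t\le N}p_i(z_t)\le1+(K+1)\sum_I\|\Delta_I\|_2^2=O(\iota^3).$$
By a Chernoff bound, the third event fails with probability at most $T^{-2}$.

Assume all three events, which together have probability at least $1-1/T$. We show by induction that the actual run equals the ideal run. Suppose they agree before round $t$. Take $r_t$ from the ideal run, and consider a proper call of copy $r_t$.

Lemma 2(c) and the definition of $r_t$ give $\operatorname{hel}(z_t^0+Ax,z_{t-1})\le3\sqrt h$. Put $G'=H(z_{t-1})/(100Nr_t\delta)$. By Lemma 1(b) and (6), every $u\in\mathcal U$ has $\big|\|u\|_G-\|u\|_{G'}\big|\le6$. Lemma 3 and (6) then give an absolute constant $C_1\ge1$ such that
$$\|u\|_G\le C_1(1+\|u\|_{\widehat G}),\qquad\|u\|_{\widehat G}\le C_1(1+\|u\|_G)\qquad(u\in\mathcal U).$$
The answer is therefore sound with $C_0=C_1(1+2C_1)$. By Lemma 2, some copy accepts a point within $\varepsilon$ of $x_t^\star$. By the first event, its score rounds to the ideal $z_t$. This completes the induction.

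Each call costs $O(1)$ queries, so by (8) Algorithm 1 uses $O(N\iota^4)$ queries in total. Reading examples costs $O(N\iota^5/\lambda)$ queries. We can thus take $N$ to be a power of two of order $\lambda T/\iota^5$. Theorem 1(a) gives the rate $9\Lambda/(\lambda N^3)=O(\iota^{17}/(\lambda^4T^3))$.

If $T$ is too small to allow $N\ge4$, the stated rate exceeds $1/2\ge\gamma^2/2$ for large $C$, and there is nothing to prove. $\square$

### 6.3 Proof of Theorem 3

The analysis introduces a Euclidean structure after the run has ended. The algorithm never needs to know it.

**Lemma 4.** Put $\Gamma=CN^{1-\beta}/\lambda$. Every subspace $E$ of dimension $k\le N$ admits a linear bijection $Y:\mathbb R^k\to E$ with $\|Y\xi\|\le\|\xi\|_2\le\sqrt\Gamma\,\|Y\xi\|$.

*Proof.* For a uniform random sign, (1) implies
$$\|x\|^2+\lambda\|y\|^2\le\mathbb E\|x\pm y\|^2\le\frac2{1+\lambda}\big(\|x\|^2+\|y\|^2\big).$$
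For the left inequality, apply (1) to $x+y$ and $x-y$. For the right one, add (1) to its version with $-y$.

Iterate the left inequality one vector at a time, and the right one by halving. For independent standard Gaussians $\zeta_j$, this gives
$$\lambda\sum_{j\le N}\|v_j\|^2\le\mathbb E\Big\|\sum_{j\le N}\zeta_jv_j\Big\|^2\le N^{1-\beta}\sum_{j\le N}\|v_j\|^2.$$
The lower bound holds for any number of vectors, so the Gaussian cotype 2 constant of $E$ is at most $\lambda^{-1/2}$.

We now use two published facts. The Gaussian type 2 constant of a $k$-dimensional space is attained on $k$ vectors, up to an absolute factor [19]. The Banach–Mazur distance of a space to Euclidean space is at most the product of its Gaussian type 2 and cotype 2 constants [20]. Together they prove the lemma. $\square$

**Soundness.** A returned vector has $\|u\|_G^2\le2\rho^2\le800$. Each cut satisfies $cc^\top\preceq\widetilde G\preceq2G$, so it removes no $v$ with $\|v\|_G\le1$. Every answer is thus sound with $C_0=\sqrt{800}$.

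**Each update lowers a potential.** The *witness* of a shrink is $u$, and the witness of a grow is $u-u'$. Define
$$\Psi(B,\bar G)=\log\det\Big(I+\frac{B+\bar G}2\Big)-\frac12\log\det(I+B)-\frac12\log\det(I+\bar G).$$
It is nonnegative by concavity of $\log\det$.

**Lemma 5.** Restrict all quadratic forms to a subspace with a Euclidean structure whose unit ball contains the witness of an update. Suppose $\bar G\succeq0$ satisfies $G\preceq2(\bar G+I)$ and $\bar G\preceq2(G+I)$ there. Then the update lowers $\Psi(B,\bar G)$ by at least $1/4$.

*Proof.* We use the matrix determinant lemma and the inequality $c^\top P^{-1}c\ge\langle c,v\rangle^2/\|v\|_P^2$.

For a grow, $cc^\top\preceq4(I+\bar G)$, so the first term of $\Psi$ rises by at most $\log5$. Also $\langle c,u-u'\rangle\ge\rho-2\ge\rho/2$. Hence
$$c^\top(I+B)^{-1}c\ge\frac{\rho^2/4}{1+\rho^2/400}\ge50.$$
The total change is at most $\log5-\frac12\log51<-1/4$.

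For a shrink, put $b=Bu/\|u\|_B$. Since $bb^\top\preceq B$, the term $-\frac12\log\det(I+B)$ rises by at most $\frac12\log2$. Next,
$$2\|u\|_I^2+\|u\|_{\bar G}^2\le4+4\rho^2\le\|u\|_B^2/80.$$
As $\langle b,u\rangle=\|u\|_B$, this gives $b^\top(2I+B+\bar G)^{-1}b\ge80/81$. The total change is at most $\log(41/81)+\frac12\log2<-1/4$. $\square$

**Iterations without an update.** Let $\nu=\min_{\mathcal V}\|\cdot\|_B$. Consider an iteration that neither updates $B$ nor ends the call. Optimality of $u$ over a convex set containing $u'$ gives
$$\|u'\|_B^2\ge\nu^2+\|u-u'\|_B^2\ge\nu^2+\rho^2/400.$$
In such an iteration, $1+\nu^2\le401\rho^2\le802N$ by (6). So $\log(1+\nu^2)$ starts below $\log(802N)$ and rises by an absolute constant. A shrink lowers this logarithm by at most $\log2$, and a grow does not lower it. Consequently,
$$\text{a complete or interrupted call with }k\text{ updates uses }O(k+\iota)\text{ queries.}\tag{10}$$

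Every call terminates. To see this, apply Lemma 5 on $\mathbb R^d$ with $\bar G=G$ and a Euclidean ball containing $\mathcal U\cup(\mathcal U-\mathcal U)$. There are then finitely many updates, and (10) applies. By Lemma 2 with $r=N^3$, every round terminates. The method thus produces a full run of Protocol 1, and Theorem 1 applies to it.

**Counting retained updates.** Set $\mu=C_2\iota^5\Gamma/N$ for a large absolute constant $C_2$. Fix $(r,\delta)$. We claim that its matrix receives fewer than $k_0=\lceil1/h\rceil\le N$ retained updates.

Suppose otherwise, and consider the first $k_0$ of them. They act consecutively on $B$, because all other updates are undone. By Lemma 2(b), they all occur in proper calls.

Let $E$ be the span of their witnesses, and take $Y$ from Lemma 4. Put
$$\chi^2=\frac\Gamma{\mu Nh}=\frac1{C_2\iota^5h}.$$
Identify $E$ with Euclidean space through the map $\sqrt{100Nr\delta}\,\chi Y$. By (6), every witness lies in the unit ball. At a score $z$, the form $G$ becomes $\widetilde R(z)^\top\widetilde R(z)$, where $\widetilde R(z)=\chi R(z)Y$.

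By Lemma 1(b), Theorem 1(c) applies to $\widetilde R/(2\chi)$. Hence
$$\widetilde R(z_t)=\sum_{I\ni t}\Delta_I,\qquad\sum_I\|\Delta_I\|_F^2\le20\Lambda\chi^2.$$
Obtain $\bar\Delta_I$ from $\Delta_I$ by deleting the singular values below $1/(2K+2)$, and put $\bar R_t=\sum_{I\ni t}\bar\Delta_I$. Then
$$\|\bar R_t-\widetilde R(z_t)\|_{\rm op}\le\frac12,\qquad\sum_I\operatorname{rank}\bar\Delta_I\le80(K+1)^2\Lambda\chi^2.$$

At a proper call of round $t$ with score $z$, Lemma 2(c) gives $\|\widetilde R(z)-\widetilde R(z_t)\|_F\le4\chi\sqrt h\le1/2$. So $\|\widetilde R(z)-\bar R_t\|_{\rm op}\le1$, and Lemma 5 applies with $\bar G=\bar R_t^\top\bar R_t$. Moreover $\|\bar R_t\|_{\rm op}\le\chi+1/2$, so $\bar G\preceq NI$.

We follow $\Psi$ through these updates, starting from $\Psi(0,0)=0$. Suppose $\bar R$ changes by a matrix of rank $j$. The old and new forms $\bar G$ agree on a subspace of codimension $j$. By the min–max principle, each log-determinant involving $\bar G$ changes by at most $j\log(1+N)$. So $\Psi$ rises by at most $\frac32j\log(1+N)$.

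Each $\bar\Delta_I$ enters $\bar R$ at most once and leaves at most once. Since $\Psi\ge0$,
$$\frac{k_0}4\le240(K+1)^2\Lambda\chi^2\log(1+N)\le\frac C{C_2h}.$$
For large $C_2$ this contradicts $k_0\ge1/h$, which proves the claim.

**Conclusion.** There are $O(\iota^2)$ pairs $(r,\delta)$, and the reference copies retain all their updates. By (8) and (10), the reference copies use $O(N\iota^4)$ queries. All copies together use $O(N\iota^5)$.

Take $N$ to be a power of two of order $T/\iota^5$. Theorem 1(a) gives the rate
$$\frac{9\mu\Lambda}{\lambda N^2}=O\Big(\frac{\iota^7}{\lambda^2N^{2+\beta}}\Big)=O\Big(\frac{\iota^{22}}{\lambda^2T^{2+\beta}}\Big).$$
Small $T$ is handled as in Section 6.2. $\square$

### 6.4 Proof of Theorem 4

Let $q=1+\lambda$ and $q^*=1+1/\lambda$. Call a space *mixed* if it is built from $\mathbb R$ by finitely many finite $\ell_2$-sums and $\ell_q$-sums, possibly with positive weights.

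**Lemma 6.** Every mixed space satisfies (1).

*Proof.* With coordinatewise operations, Minkowski's inequality and induction on the construction give
$$(\|x\|^2+\|y\|^2)^{1/2}\le\big\|(x^2+y^2)^{1/2}\big\|,\qquad\big\|(|x|^q+|y|^q)^{1/q}\big\|\le(\|x\|^q+\|y\|^q)^{1/q}.$$
The classical two-point inequality (see [21], whose argument we follow) states that real numbers $x,y$ satisfy
$$(x^2+(q-1)y^2)^{1/2}\le\Big(\frac{|x+y|^q+|x-y|^q}2\Big)^{1/q}.$$
Apply it in each coordinate, between the two norm inequalities. Since $q\le2$, we obtain $\|x\|^2+\lambda\|y\|^2\le\frac12(\|x+y\|^2+\|x-y\|^2)$. This is (1) after a change of variables. $\square$

The next lemma represents the first disagreement between two words by a functional of small norm.

**Lemma 7.** Let $\Sigma$ be a finite alphabet and let $T=2^j$. There are a mixed space $\mathcal Y_j$ and unit vectors $y_\pi\in\mathcal Y_j$, indexed by $\pi\in\Sigma^T$, with the following property. For each $\pi$ and each $c\in[-1,1]^T$, some linear functional $\phi_{\pi,c}$ of norm at most $2T^{(1+\beta')/2}$ satisfies
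$$\phi_{\pi,c}(y_{\pi'})=\begin{cases}c_l&\text{if }\pi'\text{ first differs from }\pi\text{ at position }l,\\0&\text{if }\pi'=\pi.\end{cases}$$

*Proof.* For $j=0$, use the Euclidean space with basis $e_0$ and $(e_\pi)_{\pi\in\Sigma}$. Take $y_\pi=(e_0+e_\pi)/\sqrt2$ and $\phi_{\pi,c}=\sqrt2\,c\,(e_0-e_\pi)$.

For the inductive step, split $\pi=(\pi^1,\pi^2)$ and $c=(c^1,c^2)$ into halves. Let $\mathcal Z$ be the $\ell_2$-sum of copies of $\mathcal Y_j$, indexed by 0 and by the words of length $2^j$. Define
$$\zeta_\pi=\frac{e_0\otimes y_{\pi^1}+e_{\pi^1}\otimes y_{\pi^2}}{\sqrt2},\qquad\phi^1=\sqrt2\,e_0\otimes\phi_{\pi^1,c^1},\qquad\phi^2=\sqrt2\,e_{\pi^1}\otimes\phi_{\pi^2,c^2}.$$
If the first halves of $\pi$ and $\pi'$ agree, then $\phi^2(\zeta_{\pi'})$ is the required value. Otherwise $\phi^1(\zeta_{\pi'})$ is the required value and $\phi^2(\zeta_{\pi'})=0$.

A hash of the first half chooses between these two functionals. Put $D=\lceil q^*\rceil+1$, and let $\eta$ be a uniformly random map from $\Sigma^{2^j}$ to $\{1,\dots,D\}$. Let $\mathcal Y_{j+1}$ consist of the functions of $\eta$ with values in $\ell_q^D(\mathcal Z)$, under the $L_2$ norm. Set
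$$y_\pi(\eta)=e_{\eta(\pi^1)}\otimes\zeta_\pi.$$
The functional $\phi_{\pi,c}$ applies $\phi^2$ to component $\eta(\pi^1)$ and $\frac D{D-1}\phi^1$ to every other component. It sums the results and takes the expectation over $\eta$.

Equal first halves always collide under $\eta$. Distinct first halves avoid collision with probability $(D-1)/D$. So $\phi_{\pi,c}$ has the required values. The bound on its norm grows by the factor
$$\sqrt2\,D^{1/q^*}\frac D{D-1}\le\sqrt2\,(eD)^{1/q^*}\le\sqrt2\,(11/\lambda)^\lambda=2^{(1+\beta')/2}.\qquad\square$$

**The norm.** Take $|\Sigma|=T^9$ and index coordinates by $\Sigma^T$. For a word $\omega$ of length at most $T$, let $u_\omega$ be the indicator vector of the words beginning with $\omega$. Define
$$\|w\|^2=\Big\|\sum_\pi w_\pi y_\pi\Big\|^2+\langle u_\emptyset,w\rangle^2+\frac1T\sum_{\omega\ne\emptyset}\langle u_\omega,w\rangle^2.$$
This is the norm of a subspace of a mixed space, so it satisfies (1). Also $\|e_\pi\|=\sqrt3$ and $\|u_\emptyset\|_*\le1$.

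**The adversary.** We may assume the method makes queries $(w_t,p_t)$ for $t=1,\dots,T-1$. Call its output $w_T$, and put $p_T=0$. The adversary builds a word $\pi$ one letter at a time. Let $u_t$ be the indicator associated with its prefix of length $t$, and put $\widetilde u_0=u_0=u_\emptyset$. After seeing $(w_t,p_t)$, the adversary makes two choices.

First, let $W=\operatorname{span}(w_1,\dots,w_t)$. Take an Auerbach basis $(b_l)$ of $W$, that is, a basis of unit vectors whose coordinate functionals have norm one. Summing over the $T^9$ one-letter extensions $\omega$ of the current prefix,
$$\sum_\omega\big\|u_\omega|_W\big\|^2\le T\sum_l\sum_\omega\langle u_\omega,b_l\rangle^2\le T^3.$$
Choose an extension with $\|u_t|_W\|\le T^{-3}$. By the Hahn–Banach theorem, some $\widetilde u_t$ vanishes on $W$ and satisfies $\|\widetilde u_t-u_t\|_*\le T^{-3}$.

Second, choose $v_t=(v,-v)$ with $v\in[-1,1]^{4T}$, orthogonal to $p_1,\dots,p_t$ and to $v_1,\dots,v_{t-1}$. These conditions are at most $2T$ homogeneous equations in $v$. A vertex of the resulting section of the cube has at least $2T$ coordinates equal to $\pm1$. We can therefore ensure $\|v_t\|_2^2\ge4T=n/2$.

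With $\alpha=1/\sqrt{2T}$ and $\Theta=2T^{(1+\beta')/2}$, the final matrix is
$$A=\frac1{2\Theta}\Big[\alpha\mathbf 1u_0^\top+\sum_{j=1}^Tv_j(\widetilde u_{j-1}-\widetilde u_j)^\top\Big].$$
The terms with $j>t$ contribute to neither $Aw_t$ nor $A^\top p_t$. The adversary can thus answer every query consistently with this matrix.

**The rows are bounded.** For $c\in[-1,1]^T$, the vector $\sum_jc_j(u_{j-1}-u_j)$ represents the functional $w\mapsto\phi_{\pi,c}(\sum_{\pi'}w_{\pi'}y_{\pi'})$. By Lemma 7, its dual norm is at most $\Theta$. Each row of $A$ therefore has dual norm at most $(\alpha+\Theta+2T^{-2})/(2\Theta)\le1$.

**The data are separable.** Since $\langle u_j,e_\pi\rangle=1$ for all $j$, every entry of $Ae_\pi$ is at least $(\alpha-2\sqrt3\,T^{-2})/(2\Theta)\ge\alpha/(4\Theta)$. The largest margin $\gamma_0$ of $A$ satisfies
$$\gamma_0\ge\frac\alpha{4\sqrt3\,\Theta}\ge\frac1{20\,T^{1+\beta'/2}}.$$

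**The output does not separate.** Put $s=\langle u_0,w_T\rangle$ and $d_j=\langle\widetilde u_{j-1}-\widetilde u_j,w_T\rangle$. Then $\sum_jd_j=s$, because $\widetilde u_T$ vanishes at $w_T$. Orthogonality of the $v_j$ gives
$$\Big\|\sum_jd_jv_j\Big\|_\infty^2\ge\frac12\sum_jd_j^2\ge\frac{s^2}{2T}=\alpha^2s^2.$$
The entries of $\sum_jd_jv_j$ come in opposite pairs, so one of them is at most $-\alpha|s|$. Hence $\min_i\langle a_i,w_T\rangle\le0$.

**Making the margin constant.** Add a coordinate $w_0$, use the norm $(w_0^2+\|w\|^2)^{1/2}$, and replace each row by $(1,a_i)/\sqrt2$. The new norm satisfies (1). The new column is known, so each query to the new matrix is simulated by one query to $A$, and the argument above applies.

The output has margin at most $1/\sqrt2$. The largest margin is $\sqrt{(1+\gamma_0^2)/2}\ge1/\sqrt2+\gamma_0^2/4$. The gap is therefore at least $T^{-2-\beta'}/1600$. $\square$

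## 7 Future Directions

A factor of order $\log(1/\lambda)$ remains between the gains in the exponent in Theorems 3 and 4. Our hard norm has very large dimension, so a deterministic cubic rate with polylogarithmic dependence on $d$ is not excluded. We also do not know whether a randomized method can reach the cubic rate for every strongly convex norm from gradient queries alone. Finally, our methods solve convex programs between queries, and it would be useful to find versions with the per-step cost of mirror descent.
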